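# Exact Privacy Floor and Fixed-Radius Design over All Support-Constrained Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A local randomizer on the integers has radius $t$ if no report is farther than $t$ from the input. Zamani, Sadeghi, and Skoglund found the best two-level randomized response of each radius under $(\varepsilon,\delta)$-privacy for inputs at distance at most $H$. We optimize over all channels of that radius. For every $\varepsilon$ and $H$, we obtain the smallest feasible $\delta$ in closed form at all large radii in at least half of the residue classes modulo $H$. The formula holds at every large radius if and only if $(H-2)(e^\varepsilon-1)<1$. Where it holds, no monotone channel attains it unless $H$ divides the support size. On explicit intervals of $\delta$ that begin at this floor, we also determine the minimum line distortion and an optimal channel. For all parameters, we locate the reciprocal of the floor to within one, solve the design problem exactly among monotone channels, and bound the gain from dropping monotonicity.

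## I. Introduction

A locally private system perturbs each value before it leaves its owner. When the values are counts, ratings, or quantized measurements, it is useful to guarantee that the report stays within a distance $t$ of the truth. Different inputs then have different supports, which costs part of the $\delta$ budget.

Zamani, Sadeghi, and Skoglund [1] studied this tradeoff when inputs at distance at most $H$ are protected. Their channel reports the truth with probability $p$ and each other admissible value with probability $q\le p$. Their main theorem determines, at each radius, the feasible targets $\delta$ and the best pair $(p,q)$. For $t\ge H$, a target is feasible exactly when $\delta\ge H/(2t+e^\varepsilon)$. We ask the same two questions with no restriction on the shape of the channel.

Our first contribution concerns feasibility. Theorem 1 gives the exact privacy floor over all radius-$t$ channels under explicit conditions on $t$. The optimal noise is not monotone, and the converse must combine the constraint at separation $H$ with constraints at shorter separations.

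Our second contribution concerns distortion. Theorem 2 gives the exact minimum over all radius-$t$ channels for a range of targets beginning at the floor.

Our third contribution covers all parameters. Theorem 3 solves the fixed-radius problem among monotone channels, a class containing every channel of [1]. It also shows that an arbitrary channel feasible at $\delta<1/2$ is matched by a monotone channel of the same radius at $\delta/(1-\delta)$, with cost larger by a factor of at most $1/(1-\delta)$.

After reviewing earlier work, we define the model, compute the defect of the new channels, state the design results, and evaluate them. The proofs are collected in the appendix.

## II. Related Work and Positioning

The problem of optimizing over all support-constrained channels is formulated in [2, Eq. (6)]. There, as in [1], it is solved for two-level randomized response. Sparse Laplace and Gaussian kernels are analyzed in [3].

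For additive noise, range-$H$ privacy is the privacy of an integer query of sensitivity $H$. Staircase noise is optimal when $\delta=0$ [4], [5], and an atom plus a uniform law is optimal under a shape condition when $\varepsilon=0$ [6]. The construction in Theorem 3 combines these two shapes with truncation. Linear-programming duality gives converses that are tight in high-privacy limits [7], [8], and our converses use the same general method. The truncated Laplace law of [8] already has logarithmic support and bounded distortion, so those orders of magnitude are not new here.

The closest exact results are due to Awan and Ramasethu [9], who build on the canonical noise of Awan and Vadhan [10]. They settle sensitivity one. Their anti-concentration inequality also yields the floor when $H$ divides the support size. At other support sizes it is the best converse we know, and Theorem 3 shows that it loses a constant factor. Bounded noise has been optimized numerically in [11]. Selvi, Liu, and Wiesemann [12] found numerically that non-monotone noise can beat all monotone noise. We are not aware of an earlier closed-form floor for $t\ge H$ when $H$ does not divide the support size.

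## III. Relational Privacy and Bounded-Radius Channels

Fix $\varepsilon>0$, $\delta\in(0,1)$, and integers $H,t\ge1$. Put $\lambda=e^\varepsilon$. A channel $M$ from $\mathbb Z$ to $\mathbb Z$ has *radius $t$* if $M(y\mid x)=0$ whenever $|y-x|>t$. As in [1], its *defect* is

$$\sup_{1\le|x-x'|\le H}\ \sum_y\big[M(y\mid x)-\lambda M(y\mid x')\big]_+ .$$

Its *cost* is $\sup_x\sum_y g(|y-x|)M(y\mid x)$, where $g$ is nondecreasing and $g(0)=0$. *Line distortion* is the case $g(j)=j$. The channel is *monotone* if $M(y\mid x)$ does not increase as $y$ moves away from $x$ in either direction.

The *floor* $\delta_t^\star$ is the least defect of a radius-$t$ channel. The least cost of such a channel with defect at most $\delta$ is $D_t^\star(\delta)$, which is $+\infty$ if no such channel exists. We write $\delta_t^{\rm mon}$ and $D_t^{\rm mon}(\delta)$ for the same quantities among monotone channels.

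Averaging over translations, a device also used in [5], reduces these problems to additive noise.

**Proposition 1.** Every radius-$t$ channel can be replaced by the addition of symmetric noise on $\{-t,\dots,t\}$ without increasing its defect or cost. The replacement preserves monotonicity.

Appendix A contains the proof.

We use the notation

$$t=kH+\rho\ \ (0\le\rho<H),\qquad S_l=\sum_{i=0}^{l-1}\lambda^i,\qquad S=S_{k+1},\qquad \Lambda=\lambda^k,$$

$$r=(2t+1)\bmod H,\qquad m=H-r,\qquad K_t=2S_k+\frac{(2\rho+1)\Lambda}{H}.$$

Call $t$ *narrow*, *aligned*, or *wide* according as $2\rho+1$ is less than, equal to, or greater than $H$. In these three cases $r$ equals $2\rho+1$, $0$, and $2\rho+1-H$.

Separation $H$ alone shows, by induction on $l$, that the outermost $lH$ points at either end of the support carry mass at most $\delta S_l$. Hence

$$\frac1{\delta_t^\star}\le C_t:=\begin{cases}S_k+S,&t\text{ narrow or aligned},\\ 2S,&t\text{ wide}.\end{cases}\tag{1}$$

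This is the bound supplied by [9, Theorem 5]. At aligned radii it is attained, and $C_t=K_t$.

## IV. Exact Defect of Two-Height Geometric Noise

Suppose $t$ is not aligned. The support splits into $H$ residue classes, and $r$ of them contain one more point than the others. Giving these longer classes extra weight lowers the defect at separation $H$, but creates excess at shorter separations. The following profile balances the two effects:

$$w_j=\begin{cases}S-S(1-\lambda^{-1})\min\{1,[\xi-j]_+\},&0\le j<r,\\ S-1,&r\le j<H.\end{cases}\tag{2}$$

Here $\xi\in[0,r]$ at wide radii, and $\xi=0$ at narrow radii. For $\xi=0$ the profile has only the heights $S$ and $S-1$. Its sum is

$$B(\xi)=HS-m-\xi S(1-\lambda^{-1}).$$

Let $Q_\xi$ be the symmetric noise law whose probability at $\pm(t-lH-j)$ is proportional to $\lambda^lw_j$, for $l\ge0$, $0\le j<H$, and $lH+j\le t$.

**Proposition 2.** If $(\lambda-1)S\ge\lambda$, the defect $\hat\delta(\xi)$ of $Q_\xi$ is given by

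$$\frac1{\hat\delta(\xi)}=C_t-\frac{\Lambda m(S-1)}{B(\xi)}.\tag{3}$$

Appendix B contains the proof. Note that the hypothesis forces $k\ge1$, and that $\hat\delta$ increases with $\xi$.

## V. Fixed-Radius Privacy–Distortion Design

The first result gives conditions under which no channel has a smaller defect than $Q_0$.

**Theorem 1.** Let $t$ be non-aligned with $(\lambda-1)S\ge\lambda$, and put $N=\lceil(H-1)/r\rceil$. Suppose that $t$ is wide and $S\ge N$, or that $t$ is narrow and $S\ge\Lambda N$. Then $Q_0$ attains the floor over all radius-$t$ channels, and

$$\frac1{\delta_t^\star}=K_t+\frac{\Lambda\, r\,m}{H\,(HS-m)}.\tag{4}$$

Appendices C and D contain the proof.

Formula (4) also gives the known floor at aligned radii, where $r=0$. The stronger hypothesis at narrow radii cannot simply be dropped.

**Corollary 1.** Fix $\varepsilon$ and $H$. Formula (4) holds for all sufficiently large $t$ with $t\bmod H\ge(H-1)/2$. It holds for all sufficiently large $t$ if and only if $(H-2)(e^\varepsilon-1)<1$.

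Appendix E contains the proof.

Above the floor, the spare budget can be spent by increasing $\xi$. The next theorem gives a range in which this is optimal among all channels.

**Theorem 2.** Consider line distortion. Let $t$ be wide, with $S\ge m$ and $\Lambda\ge2\lambda/(\lambda-1)$, and put $\sigma=S/\Lambda$. For an integer $0\le n\le(r-1)/2$, set $n'=r-1-n$ and

$$\kappa_n=\frac1m\left[\frac{\sigma S}{S-1}\left(n'(n'+1)-\frac{n(n+1)}\lambda\right)-\frac{m^2-1}4\right],$$

$$\nu_n=\kappa_n+2\sigma(\rho-n),\qquad \mu_n=2S(\nu_n-\rho+n)-\frac{2H(S-k-1)}{\lambda-1}.$$

If $\kappa_n\ge0$, then

$$D_t^\star(\delta)=\nu_n-\mu_n\delta\qquad\text{for }\hat\delta(n)\le\delta\le\hat\delta(n+1).\tag{5}$$

The minimum is attained by the law $Q_\xi$ with $\hat\delta(\xi)=\delta$.

Appendix F contains the proof.

Since $\kappa_n$ decreases with $n$, the intervals covered by (5) join into one interval that begins at the floor. The condition $\kappa_0\ge0$ holds whenever $3r>H$.

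To cover all parameters, we describe noise through its tail. For $0\le a<1$, $b\ge0$, and real $u$, define

$$L_l(y)=\lambda^{-l}\left(\frac{1-a}2-bS_l-u(y-lH)\right),\qquad \tau_u(y)=\max\{0,L_i(y),L_{i+1}(y)\},$$

where $y\ge0$ and $i=\lfloor y/H\rfloor$. Put $u_0=((\lambda-1)(1-a)+2b)/(2H)$ and

$$V_t(a,b)=\min\left\{2\sum_{j=1}^t\big(g(j)-g(j-1)\big)\tau_u(j-\tfrac12):\ \frac{u_0}\lambda\le u\le u_0,\ \ \tau_u(t+\tfrac12)=0\right\},\tag{6}$$

with $\min\emptyset=+\infty$. The parameters $a$ and $b$ are the budgets spent at the truthful report and at the boundary.

**Theorem 3.** For all $\varepsilon,\delta,H,t$ and every cost $g$,

$$V_t(\delta,\delta)\ \le\ D_t^\star(\delta)\ \le\ D_t^{\rm mon}(\delta)=\min_{0\le a\le\delta}V_t(a,\delta-a).\tag{7}$$

When the last minimum is finite, an optimal monotone channel adds symmetric noise $X$ with $\Pr(X\ge j)=\tau_u(j-\frac12)$ for $j\ge1$, at a minimizing pair $(a,u)$. Moreover,

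$$\frac1{K_t+1}\le\delta_t^\star\le\delta_t^{\rm mon}=\min\left\{1,\frac1{K_t}\right\},\tag{8}$$

and, for $\delta<1/2$,

$$D_t^\star(\delta)\ge(1-\delta)\,D_t^{\rm mon}\!\left(\frac\delta{1-\delta}\right).\tag{9}$$

Appendix G contains the proof.

The monotone floor equals the floor of [1] for $t\le H$ and is strictly smaller for $t>H$. The second term of (4) is exactly the gain from dropping monotonicity. At non-aligned radii $C_t-K_t=\Lambda m/H$, so (8) improves (1) by a constant factor as $t$ grows. It also nearly determines the smallest usable radius.

**Corollary 2.** Let $t_0$ be the least radius with $K_{t_0}\ge1/\delta$. If $t_0\ge3$ and $2\lambda^{\lfloor(t_0-2)/H\rfloor}\ge H$, then the least radius of any channel with defect at most $\delta$ is $t_0-1$ or $t_0$.

Appendix H contains the proof.

## VI. Numerical Illustration

We use $(\varepsilon,H)=(1,3)$, the running example of [1]. The table evaluates the closed-form floors and the converse (1).

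| $t$ | Randomized response [1] | Monotone channels | All channels | Converse (1) |
|---|---|---|---|---|
| 4 | 0.27990 | 0.21194 | 0.21194 | 0.21194 |
| 5 | 0.23588 | 0.15313 | 0.14906 | 0.13447 |
| 8 | 0.16027 | 0.05063 | 0.05024 | 0.04502 |
| 11 | 0.12137 | 0.01796 | 0.01791 | 0.01603 |

For $\delta=0.1$, radius 5 is infeasible, while $Q_0$ has defect $0.09943$ at radius 6. The least radius is therefore 6. Monotone channels need radius 7, and randomized response needs 14.

For $\delta=0.05$, Theorem 1 excludes radius 8, which neither (1) nor (8) does. Since $K_9>20$, the least radius is 9, compared with 29 for randomized response.

At radius 8, Theorem 2 gives $D_8^\star(\delta)\approx9.3167-134.23\,\delta$ for $\delta$ between $\hat\delta(0)\approx0.05024$ and $\hat\delta(1)\approx0.05191$. At $\delta=0.051$ the minimum distortion is $2.471$. The best randomized response of any radius has distortion $14.30$.

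## VII. Design Implications and Scope

By (8) and (9), a designer who requires monotone rows loses little when $\delta$ is small. The non-monotone channels matter when the radius is a hard limit and the target is close to the floor.

The solution over all channels is not complete. We have no closed-form floor at non-aligned radii outside the hypotheses of Theorem 1, notably at narrow radii with $S<\Lambda N$. Corollary 1 shows that (4) can fail there. We also determine the exact distortion only on the intervals of Theorem 2. In the remaining cases our results are the two-sided bounds of Theorem 3. As in [1], the alphabet is the whole integer line, and the $(\varepsilon,\delta)$ guarantee applies only to pairs within distance $H$.

## VIII. Conclusion

The fixed-radius design problem has exact solutions well beyond two-level randomized response. A geometric law with two heights attains the privacy floor over all channels at an explicit set of radii. At the radii of Theorem 2, a one-parameter deformation of it minimizes distortion on an interval above the floor. For all parameters, the exact monotone design brackets the unrestricted optimum.

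## Appendix: Proofs

Intervals of outputs and indices denote sets of integers. In Appendices B–F, noise laws are translated to $[0,2t]$ and are symmetric about $t$.

### A. Proof of Proposition 1

Let $P_x(z)=M(x+z\mid x)$, a law on $[-t,t]$. Along a subsequence $n\to\infty$, the averages of $P_x$ over $|x|\le n$ converge to a law $P$. For fixed $h$, the averages of $P_{x+h}$ have the same limit.

The defect of the pair $(x,x+h)$ is $\sum_z[P_x(z)-\lambda P_{x+h}(z-h)]_+$. This expression is jointly convex and continuous in the two laws. Hence $\sum_z[P(z)-\lambda P(z-h)]_+$ is at most the defect of $M$ for $1\le|h|\le H$. The cost of $P$ is a limit of averages of row costs, so it is at most the cost of $M$.

Averaging $P$ with its reflection preserves both bounds. Every step preserves monotonicity. ∎

### B. Proof of Proposition 2

Let $W$ be the unnormalized law on $[0,2t]$. We have $W(lH+j)=\lambda^lw_j$ for all $l<k$ and $0\le j<H$. By symmetry, the same formula holds at $l=k$ for every $j$ in the wide case, and for $j<r$ in the narrow case.

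The total mass is $2S_kB+\Lambda rS$ in the narrow case and $2SB-\Lambda m(S-1)$ in the wide case. Both equal $C_tB-\Lambda m(S-1)$. By symmetry, it remains to show that

$$\max_{1\le h\le H}\ \sum_y[W(y)-\lambda W(y-h)]_+=B.$$

Write $h=H-d$ and $\ell(y)=\lfloor\min\{y,2t-y\}/H\rfloor$. The points $y<h$ contribute $\sum_{j<h}w_j$.

All $w_j$ lie in $[S/\lambda,S]$, so $W(y)\in\lambda^{\ell(y)}[S/\lambda,S]$. A point $y\ge h$ can therefore contribute only if $\ell(y)>\ell(y-h)$. This requires $y=lH+j$ with $1\le l=\ell(y)\le k$ and $j<h$. The contribution of such a point is

$$\lambda^l\,[w_j-w_{j+d}]_+.\tag{10}$$

The profile is nondecreasing on $[0,r)$ and constant on $[r,H)$. So (10) vanishes unless $j<r\le j+d<H$, and it is then at most $\lambda^l$. There are at most $\min\{d,m\}$ such indices $j$. The sum of the terms (10) is thus at most

$$(S-1)\min\{d,m\}\le\sum_{j\ge h}w_j.$$

Each shift gives at most $B$, and $h=H$ gives exactly $B$. ∎

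### C. Two Lemmas for the Exact Converses

Let $t$ be non-aligned with $k\ge1$, and let $P$ be a law on $[0,2t]$ with defect at most $\delta$. Put $P_l(j)=P(lH+j)$ for $j\in[0,H)$, so that $P_{-1}=0$.

A *test of length $d\ge1$* consists of intervals $I\subseteq[0,r)$ and $J_1,\dots,J_k\subseteq[r,H)$, each with $d$ elements. Set

$$J_0=[H-d,H),\qquad E_0=[0,H-d),\qquad E_l=[\min I,\min J_l)\quad(1\le l\le k).$$

For $l\ge1$ we have $\mathbf 1_{E_l+d}=\mathbf 1_{E_l}-\mathbf 1_I+\mathbf 1_{J_l}$. Privacy at shift $H-d$, applied to the event $\bigcup_l(lH+E_l)$, gives

$$\sum_{l=0}^kP_l(E_l)-\lambda\sum_{l=1}^kP_{l-1}(E_l+d)\le\delta.\tag{11}$$

Consider a finite family of tests with nonnegative weights of total $\omega$. Let $f$, $c_l$, and $o_l$ be the weighted sums of $\mathbf 1_I$, $\mathbf 1_{J_l}$, and $\mathbf 1_{E_l}$, and set $o_{k+1}=0$. Then $o_0=\omega-c_0$, and $f\le o_l\le\omega$ for $1\le l\le k$.

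**Lemma 1.** Given functions $\Phi_0,\dots,\Phi_{k+1}$ on $[0,H)$, define

$$Z_{k+1}=\Phi_{k+1},\qquad Z_k=\Phi_k+\lambda Z_{k+1},\qquad Z_l=\Phi_l+\lambda(Z_{l+1}-f+c_{l+1})\quad(0\le l<k).\tag{12}$$

Suppose that a constant $\mu\ge\omega$ satisfies

$$\sum_{l=0}^{k+1}\lambda^l\Phi_l-\mu=(S-1)f-\sum_{l=0}^k\lambda^lc_l.\tag{13}$$

Then $Z_0=\mu-c_0$. If in addition

$$0\le Z_l-o_l\le\mu-\omega\qquad(1\le l\le k+1),\tag{14}$$

then $\sum_l\langle\Phi_l,P_l\rangle\le\mu\delta$.

*Proof.* Unrolling (12) and using (13) gives $Z_0=\mu-c_0$, so $Z_0-o_0=\mu-\omega$. By (14) and privacy at shift $H$,

$$\sum_{l=0}^{k+1}\langle Z_l-o_l,\ P_l-\lambda P_{l-1}\rangle\le(\mu-\omega)\delta.\tag{15}$$

Add the weighted sum of the inequalities (11). By (12), the resulting coefficient of $P_l$ is $\Phi_l$. ∎

**Lemma 2.** Let $\mathcal I\subseteq[0,r)$ be an interval with $p\ge1$ elements. Let $\mathcal J=[H-q,H)$ with $1\le q\le m$, and put $N=\lceil(p+q-1)/p\rceil$. In each of the following cases there is a weighted family of tests with

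$$\omega=p+q-1,\qquad f=q\mathbf 1_{\mathcal I},\qquad \sum_{l=0}^k\lambda^lc_l=Sp\,\mathbf 1_{\mathcal J}.\tag{16}$$

(i) If $S\ge N$, the family can be chosen with $J_1=\dots=J_k$ in every test and $o_l\le\omega-p\mathbf 1_{\mathcal J}$ for $1\le l\le k$.

(ii) If $S\ge\Lambda N$ and $q=m$, it can be chosen with $o_k=0$ on $[r,H)$.

*Proof.* Split $\mathcal I\times\mathcal J$ into its $p+q-1$ diagonals $\{(i,j):j-i=e\}$. Each diagonal will receive total weight one. Its length $d$ is its number of elements, and its interval $I$ is its projection to $\mathcal I$. This gives the first two identities in (16).

Group the diagonals by $e\bmod p$. Each of the $p$ groups has at most $N$ members. The lengths within a group sum to $q$, because each $j$ has exactly one partner $i$ in each residue class modulo $p$.

Order each group cyclically, choose a uniformly random starting member, and lay intervals of the corresponding lengths end to end along $\mathcal J$. Every diagonal receives a random interval $J$, with law $\Pi$. Together these intervals cover each point of $\mathcal J$ exactly $p$ times. Each $\Pi$ gives mass at least $1/N$ to the leftmost position and at least $1/N$ to the rightmost position, which is $J_0$. Let $\pi_{\rm L}$ and $\pi_{\rm R}$ be the point masses at these two positions.

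In case (i), we can write $S\Pi=\pi_{\rm R}+(S-1)\pi$ with $\pi$ a probability law. Distribute the weight of the diagonal over $J_1=\dots=J_k$ according to $\pi$. This gives the third identity in (16). Since $\pi_{\rm R}$ is rightmost,

$$\pi(\min J>j)\le\Pi(\min J>j)\le1-\Pi(j\in J).$$

Summing over the diagonals gives the bound on $o_l$.

In case (ii), we can write $S\Pi=\pi_{\rm R}+\Lambda\pi_{\rm L}+(S-1-\Lambda)\pi$ with $\pi$ a probability law. This is also possible when the two extreme positions coincide, since $\Pi$ is then a point mass. Take $J_k=[r,r+d)$, and distribute $J_1=\dots=J_{k-1}$ according to $\pi$. The third identity again follows, and $E_k\subseteq[0,r)$. ∎

### D. Proof of Theorem 1

Since $K_t=C_t-\Lambda m/H$, the right side of (4) equals $1/\hat\delta(0)$. By Propositions 1 and 2, it suffices to show that a symmetric law $P$ with defect at most $\delta$ has $\delta\ge\hat\delta(0)$.

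Let $\chi=1$ in the wide case and $\chi=0$ in the narrow case. Set

$$\Phi_l=2\quad(l<k),\qquad\Phi_k=\chi+\mathbf 1_{[0,r)},\qquad\Phi_{k+1}=0.$$

Symmetry of $P$ gives $\sum_l\langle\Phi_l,P_l\rangle=1$.

Apply Lemma 2 to $\mathcal I=[0,r)$ and $\mathcal J=[r,H)$, using case (i) for wide radii and case (ii) for narrow radii. Multiply all weights by $\theta=\Lambda/B(0)$. Because $B(0)=rS+m(S-1)$, identity (13) holds with

$$\mu=2S_k+\chi\Lambda+\theta Sr=\frac1{\hat\delta(0)}\ge2.$$

Also $\omega=\theta(H-1)\le1$, since $B(0)\ge H(S-1)\ge H\Lambda$.

We check (14), which is trivial for $l=k+1$. For the lower bound, $Z_k=\Phi_k\ge o_k$; in the narrow case this uses $o_k=0$ on $[r,H)$. If $l<k$ and $Z_{l+1}\ge o_{l+1}\ge f$, then (12) gives $Z_l\ge2\ge o_l$.

For the upper bound, start from $Z_0\le\mu$. If $1\le l\le k$ and $Z_{l-1}\le\mu$, then

$$Z_l-o_l\le Z_l-f+c_l=\frac{Z_{l-1}-2}\lambda\le\mu-2\le\mu-\omega,$$

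and hence $Z_l\le\mu$. Lemma 1 now gives $1\le\mu\delta$. ∎

### E. Proof of Corollary 1

Aligned radii are covered by (1) and (8). As $t\to\infty$, we have $S\to\infty$, while $S/\Lambda$ tends to $\lambda/(\lambda-1)$ from below. Also $N\le H-1$. Theorem 1 therefore applies to all large wide radii. It applies to all large narrow radii if $H-1<\lambda/(\lambda-1)$, which is equivalent to $(H-2)(\lambda-1)<1$.

Suppose this inequality fails, so that $H\ge3$. Take $t=kH$ with $k$ so large that $S<\lambda(S-1)$. Then $r=1$ and $S<\Lambda(H-1)$. For small $\eta>0$, replace the profile by

$$w_0=S+\Lambda\eta,\qquad w_1=(S-1)(1+\eta),\qquad w_j=S-1\quad(j\ge2).$$

These weights stay within a factor $\lambda$ of one another, so the accounting in Appendix B still applies. For $d=1$, the terms (10) sum to

$$(S-1-\Lambda)(w_0-w_2)+\Lambda(w_0-w_1)=S-1=w_{H-1}.$$

For $d\ge2$, they sum to $S-1+O(\eta)$, which is less than $\sum_{j\ge H-d}w_j$. The unnormalized defect is thus still $\sum_jw_j$.

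The reciprocal of the normalized defect is $2S_k+\Lambda w_0/\sum_jw_j$. This increases strictly with $\eta$, because $\Lambda/S>1/(H-1)$. Hence (4) fails at these radii. ∎

### F. Proof of Theorem 2

Drop the subscript $n$ from $\kappa,\nu,\mu$. We will use

$$2(\rho-n)=m+1+2n'\ge H,\qquad\nu=\kappa+\sigma(m+1+2n')\ge2(\rho-n).\tag{17}$$

*The objective.* Put $\zeta(j)=2\sigma[n-j]_+/\lambda$, and define

$$\Phi_l(j)=2(\nu-t+lH+j)\quad(l<k),\qquad\Phi_{k+1}=\zeta,$$

$$\Phi_k(j)=\begin{cases}2(\nu-\rho+j)-\zeta(r-1-j),&j<r,\\ \nu-2[j-\rho]_+-2(\sigma-1)(j-\rho),&j\ge r.\end{cases}$$

Reflection about $t$ sends $kH+j$ to $(k+1)H+r-1-j$ when $j<r$, and to $kH+2\rho-j$ when $j\ge r$. Taking $\Phi_l=0$ for $l>k+1$, the coefficients at $y$ and $2t-y$ therefore sum to $2(\nu-|y-t|)$. For a symmetric law with line distortion $D$, this gives

$$\sum_l\langle\Phi_l,P_l\rangle=\nu-D.$$

*The tests.* Using $\sum_{l<k}(k-l)\lambda^l=(S-k-1)/(\lambda-1)$ and $\Lambda(\sigma-1)=S_k$, direct summation gives

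$$\sum_l\lambda^l\Phi_l-\mu=(S-1)f-S\bar c,$$

where

$$f(j)=\frac{2S}{S-1}\left([j-n]_+-\frac{[j-n']_+}\lambda\right)\mathbf 1_{[0,r)}(j),\qquad \bar c(j)=\frac{\kappa+2[j-\rho]_+}\sigma\,\mathbf 1_{[r,H)}(j).$$

Both functions are nonnegative and nondecreasing on their intervals. Since $\sum_{j=r}^{H-1}2[j-\rho]_+=(m^2-1)/4$, the definition of $\kappa$ says that they have the same sum $F$.

Write

$$f=\sum_{n<i<r}\alpha_i\mathbf 1_{[i,r)},\qquad \bar c=\sum_{r\le i'<H}\beta_{i'}\mathbf 1_{[i',H)}$$

with nonnegative coefficients. For each pair $(i,i')$, take the family of Lemma 2(i) for $[i,r)$ and $[i',H)$, scaled by $\alpha_i\beta_{i'}/F$. The lemma applies because its $N$ is at most $m\le S$. If $F=0$, take the empty family.

The combined family has the prescribed $f$ and satisfies $\sum_l\lambda^lc_l=S\bar c$, so (13) holds. For $1\le l\le k$, the functions $c_l$ and $o_l=:o$ do not depend on $l$. Moreover,

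$$\omega\le f(r-1)+\bar c(H-1),\qquad o\le\omega-\bar c.\tag{18}$$

Since $S-1\ge\Lambda$, we have $f(r-1)\le2\sigma(n'-n/\lambda)$. Also $\bar c(H-1)=(\kappa+m-1)/\sigma$. With (17), these give

$$\omega+\zeta(0)\le\nu.\tag{19}$$

*The lower bound at level $k$.* For $j<r$, (17) and (19) give

$$Z_k(j)\ge2(\nu-\rho+n)-\zeta(0)\ge\nu-\zeta(0)\ge\omega\ge o(j).$$

For $j\ge r$ we have $2[j-\rho]_+\le m-1$, so (17) and (18) give

$$\begin{aligned}Z_k(j)&\ge\nu-2\sigma[j-\rho]_+\ \ge\ 2\sigma n'+\sigma\big(m-1-2[j-\rho]_+\big)\\&\ge f(r-1)+\bar c(H-1)-\bar c(j)\ \ge\ o(j).\end{aligned}$$

*The other levels.* The hypothesis on $\Lambda$ gives $2(S-1)/\Lambda-1\ge2/(\lambda-1)$. Using $\nu\ge2\sigma(\rho-n)$ and (17),

$$\mu-2\nu\ge2S(\rho-n)\left(\frac{2(S-1)}\Lambda-1\right)-\frac{2H(S-k-1)}{\lambda-1}\ge\frac{2H(k+1)}{\lambda-1}\ge\frac{2t}{\lambda-1}.$$

In particular $\mu\ge\nu\ge\omega$. By (12) and $Z_0=\mu-c_0$,

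$$Z_1\le\frac{\mu-2\nu+2t}\lambda+\omega\le\mu-2\nu+\omega\le\mu-\omega\le Z_0.$$

For $1\le l<k$, (12) gives $\lambda(Z_{l+1}-Z_l)=Z_l-Z_{l-1}-2H$. Consequently,

$$o\le Z_k\le\dots\le Z_1\le\mu-\omega.$$

Finally, $0\le Z_{k+1}=\zeta\le\mu-\omega$ by (19). Thus (14) holds. Lemma 1 and Proposition 1 give $D_t^\star(\delta)\ge\nu-\mu\delta$.

*Equality.* Let $\xi\in[n,n+1]$, and use the unnormalized law $W$ of Appendix B. Every test above has $w=S$ on $I$ and $w=S-1$ on each $J_l$. The left side of (11) is therefore

$$B-d(S-1)+d\sum_{l=1}^k\lambda^l=B.$$

Also $W(y)=\lambda W(y-H)$ on levels $1,\dots,k$. On level $k+1$, only the indices $j<n$ have nonzero weight in (15), and for them

$$W((k+1)H+j)=\Lambda w_{r-1-j}=\Lambda S=\lambda W(kH+j).$$

Hence (11) and (15) are equalities for $Q_\xi$ at $\delta=\hat\delta(\xi)$. Proposition 2 shows that $Q_\xi$ is feasible at this target, which proves (5). ∎

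### G. Proof of Theorem 3

*The tail functions.* Put $c=b/(\lambda-1)$. For $u\in[u_0/\lambda,u_0]$, put $\gamma=H(u_0/u-1)/(\lambda-1)\in[0,H]$. Direct calculation gives

$$L_{l+1}(y+H)=\frac{L_l(y)-b}\lambda,\qquad L_l(y)-L_{l+1}(y)=\frac{(\lambda-1)u}{\lambda^{l+1}}(\gamma+lH-y).\tag{20}$$

The first identity holds for every real $u$. The second shows that $\tau_u=[\max_{l\ge0}L_l]_+$ when $u\in[u_0/\lambda,u_0]$.

Moving a real $u$ to the nearest point of $[u_0/\lambda,u_0]$ does not increase $\tau_u$. Indeed, for $iH\le y\le(i+1)H$, the value $L_{i+1}(y)$ is nondecreasing in $u$ and is at least $L_i(y)$ at $u=u_0$. Likewise, $L_i(y)$ is nonincreasing in $u$ and is at least $L_{i+1}(y)$ at $u=u_0/\lambda$.

The condition $\tau_u(t+\frac12)=0$ reads

$$\frac{(1-a)/2-bS_k}{\rho+1/2}\le u\le\frac{bS-(1-a)/2}{H-\rho-1/2}.$$

It follows that

$$V_t(a,b)<\infty\iff1-a\le bK_t.\tag{21}$$

*Achievability.* Let $u$ be admissible in (6), so that $b>0$. On the real half-line $y\ge0$, put $U=c+\max_lL_l$. By (20), $U$ is convex and decreasing, and $U(y+H)=U(y)/\lambda$. The even extension $\varphi$ of $-U'$ therefore satisfies $\varphi(y)\le\lambda\varphi(y+h)$ almost everywhere for $|h|\le H$.

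Let $T$ solve $U(T)=c$. Restrict $\varphi$ to $|y|\le T$, where its mass is $1-a$, and add an atom of mass $a$ at zero. The atom contributes at most $a$ to the defect. The points that a shift moves outside the support contribute at most

$$\lambda\int_T^{T+H}\varphi=(\lambda-1)c=b.$$

No other point contributes.

Rounding to the nearest integer commutes with integer shifts and cannot increase the defect. The rounded noise is symmetric and monotone, has radius $t$, and satisfies $\Pr(X\ge j)=\tau_u(j-\frac12)$ for $j\ge1$. Its cost is the objective in (6), and its defect is at most $a+b$.

*A common step for the converses.* By Proposition 1, consider a symmetric law $P$ on $[-t,t]$ with defect at most $\delta$. For $y\in\mathbb Z+\frac12$, write $G(y)=\sum_{j>y}P(j)$. Then

$$G(y)\le\lambda G(y+H)+\delta.\tag{22}$$

Suppose a function $\tilde G$ on the positive half-integers, with $0\le\tilde G\le G$, satisfies

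$$\tilde G\ge\max\{L_0,L_1\}\ \text{ for }0<y<H,\qquad \tilde G(y)\le\lambda\tilde G(y+H)+b\ \text{ for }y>0,\tag{23}$$

for some real $u$. The first identity in (20) then gives $G\ge\tau_u$ at all positive half-integers. Move $u$ into $[u_0/\lambda,u_0]$. Since $G(t+\frac12)=0$, the new value is admissible in (6). Summation by parts shows that the cost of $P$ is at least $V_t(a,b)$.

*Converse for arbitrary channels.* Let $I,J$ be integer intervals with $|i-j|\le H$ for all $i\in I$ and $j\in J$. Sum $P(i)-\lambda P(j)$ over $I\times J$, one diagonal at a time. Each diagonal contributes at most $\delta$, so

$$|J|\,P(I)\le\lambda|I|\,P(J)+(|I|+|J|)\delta.\tag{24}$$

For half-integers $0<x,z<H$, put $\alpha(z)=\frac12-G(z)$ and $\beta(x)=\lambda G(H-x)+\delta-\frac12$. We claim that

$$z\beta(x)\ge x\alpha(z)-\frac{(x+z)\delta}2.\tag{25}$$

If $x\ge z$, take $I=(-z,z)$ and $J=(H-x,H-z)$. By (22) at $-z$, we have $\beta(x)\ge\lambda P(J)+\alpha(z)$. By (24), $z\lambda P(J)\ge(x-z)\alpha(z)-(x+z)\delta/2$. Together these give (25).

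If $x<z$, take $I=(x,z)$ and $J=(H-x,H+x)$. By (22) at $-x$ and at $x$,

$$\beta(x)\ge\alpha(x),\qquad\beta(x)\ge\lambda P(J)-\alpha(x).$$

Adding these with weights $(z+x)/2$ and $(z-x)/2$ gives $z\beta(x)\ge x\alpha(x)+\frac{z-x}2\lambda P(J)$. By (24), the last term is at least $x(\alpha(z)-\alpha(x))-(x+z)\delta/2$. This proves (25).

By (25), there is a real $u$ with

$$\max_z\frac{\alpha(z)-\delta/2}z\le u\le\min_x\frac{\beta(x)+\delta/2}x.$$

These inequalities and (22) give (23) with $\tilde G=G$ and $a=b=\delta$. Hence $D_t^\star(\delta)\ge V_t(\delta,\delta)$.

*Converse for monotone channels.* Let $P$ be monotone. Suppose first that $P(0)\le\lambda P(H)$, and take $u=P(0)$. Then $G(z)\ge\frac12-uz$ for $z>0$. The function $\lambda G(H-x)-ux$ is nondecreasing for $0<x<H$, and by (22) it is at least $\frac12-\delta$ at $x=\frac12$. So (23) holds with $\tilde G=G$, $a=0$, and $b=\delta$.

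Suppose instead that $P(0)>\lambda P(H)$. On $[-H,0]$, the sequence $P(j)$ is nondecreasing and $\lambda P(j+H)$ is nonincreasing. The first exceeds the second exactly on $(-v,0]$, for some half-integer $0<v<H$. Set

$$u=\max\{P(v+\tfrac12),\ \lambda P(H-v+\tfrac12)\}.$$

Then $P(j)\ge u$ for $|j|<v$ and $P(j)\le u$ for $|j|>v$. In addition,

$$\lambda P(j+H)\ge u\quad(-H\le j<-v),\qquad\lambda P(j+H)\le u\quad(j>-v).\tag{26}$$

Let $\tilde G$ be the tail of $\min\{P,u\}$, and let $a$ be the mass removed by this truncation. For a half-integer $y\ge-v$, apply privacy to the event $(-v,v)\cup(y,\infty)$ and its translate by $H$. By (26), this yields

$$a+\tilde G(y)-\lambda\tilde G(y+H)\le\delta.\tag{27}$$

Taking $y$ large shows that $a\le\delta$. Put $b=\delta-a$.

The truncated masses are at most $u$, so $\tilde G(z)\ge(1-a)/2-uz=L_0(z)$ for $z>0$. By (26), the function $\lambda\tilde G(H-x)-ux$ on $0<x<H$ is smallest at $x=v$. Since $\tilde G(-v)=(1-a)/2+uv$, inequality (27) shows that this smallest value is at least $(1-a)/2-b$. Thus $\tilde G(y)\ge L_1(y)$ for $0<y<H$, and (23) holds. Together with achievability, this proves (7).

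*Consequences.* By (21), $V_t(\delta,\delta)$ is finite only if $\delta\ge1/(K_t+1)$. Some $a\in[0,\delta]$ satisfies $1-a\le(\delta-a)K_t$ exactly when $\delta K_t\ge1$, because $\delta-a\le\delta(1-a)$. This proves (8).

Scaling $u$ in (6) gives $V_t(\delta,\delta)=(1-\delta)V_t(0,\delta/(1-\delta))$. Combined with (7), this proves (9). ∎

### H. Proof of Corollary 2

Radius $t_0$ is feasible by (8). The definition of $K_t$ gives

$$H(K_{t+1}-K_t)=\lambda^{\lfloor t/H\rfloor}+\lambda^{\lfloor(t+1)/H\rfloor}.$$

The hypothesis therefore yields $K_{t_0-2}+1\le K_{t_0-1}<1/\delta$. By (8), no radius at most $t_0-2$ is feasible. ∎
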